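\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\pre}[1]{{}^\bullet #1}
\newcommand{\post}[1]{#1^\bullet}
\newcommand{\co}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\env}{\mathrm{env}}
\newcommand{\Ar}{\mathcal{A}}
\newcommand{\Tr}{\mathcal{X}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\oi}{{\bar\imath}}
\newcommand{\rep}{\mathit{rep}}
\newcommand{\idle}{\mathit{idle}}
\newcommand{\false}{\mathit{false}}
\title{Satisfiability of Next-Free ATL Is Undecidable on
Distributed Petri Nets with Two Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
Adobbati, Bernardinello and Pomello interpret Alternating-time Temporal
Logic (ATL) on distributed Petri nets. For memoryless strategies and
next-free formulas about the coalition of all users, they reduce truth in
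a given net to truth in a turn-based asynchronous game structure. We show
that this reduction does not extend to a correspondence between the two
logics. For two users, and next-free formulas that may quantify over any
set of users, it is undecidable whether a formula holds in some finite
distributed net, and the valid formulas are not recursively enumerable.
On turn-based asynchronous structures with a fair scheduler and an
environment that can always move, satisfiability is decidable. It is also
undecidable whether a given structure of this kind satisfies the same
next-free formulas as some net, and the size of the smallest such net has
no computable bound.
\end{abstract}

\section{Introduction}
In the game of Adobbati, Bernardinello and Pomello \cite{ABP21}, several
fully informed \emph{users} play with an \emph{environment} on the
unfolding of a distributed net. Their goals are written in ATL
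\cite{AHK02}. The main theorem of \cite{ABP21} translates a net into a
turn-based asynchronous game structure with fairness constraints. For
memoryless strategies, the translation preserves the next-free formulas in
which every quantifier names all the users.

Model checking is thereby transferred from game structures to nets. One
may hope to transfer the rest of the theory too: on game structures, ATL
has a complete axiomatization, and a model of a satisfiable formula can be
computed \cite{GD06}. One may also hope to reverse the translation, and
turn a game structure into an equivalent net whenever there is one. The
absence of the next operator makes both hopes plausible. A net may then use
any number of auxiliary transitions that the formula does not see, for
instance to pass a single token among the players, so that nothing is
concurrent.

We prove that both hopes fail for two users, when quantifiers may name any
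set of users. Satisfiability of next-free ATL on finite distributed nets is
undecidable, and validity has no recursive axiomatization. The existence of
a net equivalent to a given game structure is undecidable, and the smallest
equivalent net can be larger than the structure by more than any computable
function. These results hold for memoryless and for full-memory strategies.

The proof starts from an effect that the closing example of \cite{ABP21}
presents as a critical issue. A user can win against an environment that
never waits, provided that he has a good move ready at every moment. We
show that a next-free formula can \emph{force} this situation, whatever
auxiliary transitions the net has. In a distributed net the environment
cannot disable a move of a user. The moves that are ready at different
moments therefore accumulate along a cycle of the environment. Comparing
the accumulated moves of two users yields a periodic tiling.

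Sect.~\ref{s:nets} and Sect.~\ref{s:game} fix the notation for nets, plays
and formulas. Sect.~\ref{s:arenas} introduces the game structures that we
use, shows that their logic is decidable, and separates the two models by
small examples. Sect.~\ref{s:red} contains the reduction from tilings, with
the main result in Sect.~\ref{s:main}. Earlier work and open cases are
discussed in Sect.~\ref{s:last}.

\section{Petri nets}\label{s:nets}
An \emph{elementary net system} $(P,T,F,m_0)$ has finite disjoint sets of
places and transitions, a flow relation, and an initial marking
$m_0\subseteq P$. Pre-sets $\pre t$ and post-sets $\post t$ of transitions
are non-empty. A transition $t$ is \emph{enabled} at $m\subseteq P$ if
$\pre t\subseteq m$ and $\post t\cap m=\emptyset$. Firing it is a
\emph{step} from $m$ to $m+t=(m\setminus\pre t)\cup\post t$. A
\emph{deadlock} is a marking that enables nothing. The system is
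\emph{contact-free} if, at reachable markings, $\pre t\subseteq m$ implies
$\post t\cap m=\emptyset$.

\begin{definition}[\cite{ABP21,GGS13}]
Let $A$ be a finite set of users. A \emph{distributed net system}, or
\emph{net} for short, is a contact-free elementary net system in which every
place and transition has a \emph{location} in $A\cup\{\env\}$, and every
transition has the same location as its input places. Transitions of
location $\env$ are \emph{uncontrollable}.
\end{definition}

\begin{lemma}\label{l:persist}
Let $t$ and $t'$ have different locations and be enabled at a reachable
marking $m$. Then each remains enabled after the other fires, and
$m+t+t'=m+t'+t$.
\end{lemma}
\begin{proof}
The pre-sets lie in different locations, so they are disjoint. They are
contained in $m$, while the post-sets avoid $m$. Since
$\pre{t'}\subseteq m+t$ and $\post t\subseteq m+t$, contact-freeness shows
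that the post-sets are disjoint too.
\qed\end{proof}

We use the unfolding of a net as in \cite{ABP21}. Its \emph{events} are
occurrences of transitions, and its \emph{cuts} (the B-cuts of
\cite{ABP21}) are occurrences of reachable markings. We write
$\gamma<\gamma'$ if $\gamma'$ is reached from $\gamma$ by a non-empty
sequence of events. For each transition enabled at the marking of $\gamma$,
exactly one occurrence of it is enabled at $\gamma$.

\section{The game on the unfolding and its logic}\label{s:game}
We recall the game of \cite{ABP21}. A \emph{run} is a conflict-free prefix
of the unfolding. A \emph{play} from a cut $\gamma_0$ is a run together with
an increasing sequence $\delta=\gamma_0\gamma_1\cdots$ of its cuts, such
that:
\begin{enumerate}
\item no uncontrollable event can be added to the run;
\item if the run is finite, no event at all can be added;
\item every event of the run precedes some $\gamma_i$.
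\end{enumerate}
A cut is \emph{compatible} with $\delta$ if it belongs to $\delta$ or lies
between two consecutive members of $\delta$.

A \emph{strategy} $f_u$ of a user $u$ assigns to each cut a set of enabled
transitions of $u$, which we say are \emph{offered}. It is \emph{memoryless}
if it depends only on the marking. Let $F_S$ be a set of strategies, one for
each user in $S\subseteq A$. A play is \emph{consistent} with $F_S$ if, for
every $u\in S$:
\begin{enumerate}
\item each event of $u$ after $\gamma_0$ is the only event between some
$\gamma_i$ and $\gamma_{i+1}$, and its transition is offered at $\gamma_i$;
\item $u$ is not \emph{finally postponed}: there is no $\gamma_i$ such that
$u$ never moves after $\gamma_i$, although $f_u(\gamma)\neq\emptyset$ for
all compatible $\gamma\geq\gamma_i$.
\end{enumerate}

Throughout, a \emph{formula} is a next-free ATL formula:
\[
\phi::=p\mid\lnot\phi\mid\phi\lor\phi\mid\co S G\phi\mid
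\co S U(\phi,\phi),\qquad S\subseteq A.
\]
We write $F\phi$ for $U(\mathit{true},\phi)$. A formula is interpreted in
nets that have its propositions among their places. The net may have other
places as well.

A play satisfies $G\phi$ if all compatible cuts satisfy $\phi$. It satisfies
$U(\phi_1,\phi_2)$ if some compatible cut satisfies $\phi_2$ and all smaller
compatible cuts satisfy $\phi_1$. A cut satisfies $\co S\eta$ if, for some
$F_S$, all consistent plays from it satisfy $\eta$. Cuts with the same
marking have isomorphic futures, so we also speak of truth at a marking. A
net satisfies a formula if its initial marking does.

Under this definition, a coalition that is alone able to move, and offers
nothing, achieves every goal vacuously. Our results do not depend on this
feature. Call $F_S$ \emph{non-blocking} if it offers something at every cut
where some transition is enabled and all enabled transitions belong to $S$.
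\emph{All statements below hold whether the quantifiers range over all sets
of strategies or over the non-blocking ones, and whether or not strategies
are required to be memoryless.}

A play is \emph{sequential} if exactly one event separates consecutive cuts.
Such a play is a firing sequence that either ends in a deadlock, or is
infinite and leaves no uncontrollable event enabled forever. A firing
sequence \emph{obeys} $F_S$ if users in $S$ fire only offered transitions. A
sequential play is consistent iff it obeys $F_S$ and, when it is infinite,
each $u\in S$ infinitely often moves or offers nothing.

\begin{lemma}\label{l:seq}
Let $\eta$ be $G\phi$ or $U(\phi_1,\phi_2)$. If all sequential plays from a
cut that are consistent with $F_S$ satisfy $\eta$, then so do all consistent
plays from that cut.
\end{lemma}
\begin{proof}
Take a consistent play with cut sequence $\delta$, and a compatible cut
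$\gamma$. We first refine it to a consistent sequential play through
$\gamma$. The events of each interval of $\delta$ can be ordered so as to
pass through any one prescribed cut of that interval. Use one interval for
$\gamma$. If $\delta$ is infinite, each $u\in S$ who moves finitely often
offers nothing somewhere in infinitely many intervals. Reserve pairwise
disjoint infinite sets of such intervals for these users, and pass through
cuts where they offer nothing. This gives the refinement, and proves the
case of $G$.

For $U$, any refinement provides a compatible cut satisfying $\phi_2$. Let
$\gamma'$ be a minimal one, and let $\gamma<\gamma'$ be compatible. In a
refinement through $\gamma$, no cut up to $\gamma$ satisfies $\phi_2$. Hence
$\gamma$ satisfies $\phi_1$.
\qed\end{proof}

From now on, all plays are sequential.

\begin{lemma}\label{l:extend}
If $F_S$ is non-blocking, every finite firing sequence that obeys $F_S$
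extends to a consistent play.
\end{lemma}
\begin{proof}
Continue in rounds. First go through the transitions not belonging to $S$,
and fire each one that is enabled when its turn comes. Then let each
$u\in S$ in turn fire an offered transition, if there is one. If a round
fires nothing, we are in a deadlock, because $F_S$ is non-blocking.
Otherwise the sequence is infinite, no uncontrollable event stays enabled
forever, and no user in $S$ is finally postponed.
\qed\end{proof}

In particular, a net satisfies $\co\emptyset G\phi$ iff $\phi$ holds at all
its reachable markings.

\section{Turn-based asynchronous game structures}\label{s:arenas}
It is convenient to present game structures by graphs.

\begin{definition}
An \emph{arena} $\Ar$ over a finite set $\Pi$ of propositions is a finite
directed graph with an initial state. Each state is labelled by a subset of
$\Pi$, each edge has a location in $A\cup\{\env\}$, and every state has an
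outgoing edge of location $\env$.
\end{definition}

An arena defines a turn-based asynchronous game structure $G(\Ar)$ in the
sense of \cite{AHK02}. Its players are the locations and a scheduler. Its
states are pairs $(s,\ell)$, labelled like the arena state $s$, where $\ell$
records the last location scheduled (initially $\env$). At each turn the
environment chooses one of its edges from $s$, and each user chooses one of
his edges or \emph{passes}. The scheduler selects the location whose choice
is carried out. The weak fairness constraints, all on the scheduler, require
every location to be selected infinitely often. A formula $\co S\eta$ holds
if $S$ has history-dependent strategies all of whose fair computations
satisfy $\eta$.

A net and $G(\Ar)$, with the same users, are \emph{equivalent} if
$\Pi\subseteq P$ and they satisfy the same formulas over $\Pi$.

\begin{proposition}\label{p:arena}
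In $G(\Ar)$, truth depends only on the arena state, and every true formula
$\co S\eta$ is witnessed by strategies that depend only on the current arena
state. It is decidable whether a formula holds in $G(\Ar)$ for some arena
$\Ar$.
\end{proposition}
\begin{proof}
We translate formulas inductively into the modal $\mu$-calculus over arenas.
Let $O$ be the set of locations outside $S$, and let $[O]$ quantify over all
edges with location in $O$. Then $\co SG\phi$ is
$\nu Y.(\phi\land[O]Y)$, and it is witnessed by always passing.

For $\co SU(\phi_1,\phi_2)$, put $\mathrm{pre}_{\env}Y=[\env]Y$, and
$\mathrm{pre}_uY=\langle u\rangle Y$ for $u\in S$. Define
\[
N_\ell(Y)=\nu Y'.\big(\phi_1\land\mathrm{pre}_\ell Y\land[O](Y\lor Y')\big),
\qquad
Y^*=\mu Y.\Big(\phi_2\lor\!\!\bigvee_{\ell\in S\cup\{\env\}}\!\!N_\ell(Y)\Big).
\]
We show that the formula holds exactly on $Y^*$. This set is the limit of
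the sequence in which $Y_0$ is defined by $\phi_2$ and
$Y_{n+1}=Y_n\cup N_{\ell_n}(Y_n)$, where $\ell_n$ cycles through
$S\cup\{\env\}$. The \emph{rank} of a state is the least $n$ for which it
lies in $Y_n$. At rank $n+1$, if $\ell_n$ is a user, he chooses an edge into
$Y_n$. All other users in $S$ pass. While the rank is positive, $\phi_1$
holds and the rank does not increase. Rank $n+1$ is left at the latest when
$\ell_n$ is scheduled. So these strategies win.

Now let $s\notin Y^*$ and $\ell\in S\cup\{\env\}$. Then
$s\notin N_\ell(Y^*)$, so a path of $O$-edges outside $Y^*$ leads from $s$
to a state that violates $\phi_1$ or $\mathrm{pre}_\ell Y^*$. In the first
case, any fair continuation violates the goal. In the second case, $\ell$
can be scheduled there without entering $Y^*$, whatever $S$ chooses. Repeat
this for each $\ell$ in turn, and schedule passes of the users outside $S$
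in between. This defeats any strategies of $S$.

Finally, satisfiability in the $\mu$-calculus is decidable, and satisfiable
formulas have finite models \cite{SE89}. The calculus can also state that
every reachable state has an $\env$-edge.
\qed\end{proof}

The next proposition gives a sufficient condition for equivalence. Its proof
follows the correspondence between plays and computations in \cite{ABP21}.

\begin{proposition}\label{p:transfer}
Let $h$ map the reachable markings of a net to the states of an arena $\Ar$
over $\Pi\subseteq P$, and $m_0$ to the initial state. Suppose that, at
every reachable $m$:
\begin{enumerate}
\item $m\cap\Pi$ is the label of $h(m)$;
\item for each location $\ell$, the states $h(m+t)$, with $t$ an enabled
transition of $\ell$, are exactly the targets of the $\ell$-edges from
$h(m)$;
\item all enabled uncontrollable transitions have a common input place.
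\end{enumerate}
Then the net and $G(\Ar)$ are equivalent.
\end{proposition}
\begin{proof}
By 2, some uncontrollable transition is always enabled, so all strategies
are non-blocking. An enabled uncontrollable event survives the moves of the
users. By 3, it is fired or disabled by the next uncontrollable event. Hence
the plays are the firing sequences with infinitely many uncontrollable
events.

We show by induction that $m$ and $h(m)$ satisfy the same formulas. Only
$\co S\eta$ needs an argument. Note that $\eta$ is insensitive to finite
repetitions of states.

Suppose that $\co S\eta$ holds at $h(m)$, and take the strategies of
Proposition~\ref{p:arena}. At a marking $m'$, let $u\in S$ offer nothing if
he passes at $h(m')$. Otherwise let him offer one transition matching the
edge that he chooses. These strategies are memoryless. Map a consistent play
through $h$. Before each event, schedule a pass for every user outside $S$,
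and for every user in $S$ who offers nothing. The result is a fair
computation that follows the arena strategies. It satisfies $\eta$, and so
does the play.

Conversely, let $F_S$ witness $\co S\eta$ at a cut with marking $m$. In
$G(\Ar)$, the users in $S$ maintain a cut as a common function of the
history. Each of them selects the first transition that he offers at this
cut, in a fixed order, and chooses the matching edge. He passes if he offers
nothing. When he is scheduled, the selected transition, if any, is fired.
When the environment is scheduled, or another user changes the state, the
first matching transition of that location is fired. A fair computation thus
produces a consistent play, and hence satisfies $\eta$.
\qed\end{proof}

Two examples show that neither model subsumes the other.

\begin{example}
Take a net with just two independent transitions, both initially enabled,
where $t_i$ belongs to $u_i$ and consumes $w_i$. Let
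$\xi=w_1\land\lnot w_2$. Either user may wait for the other, since a finite
play must end in a deadlock. So the net satisfies
$\co{u_1}F\xi\land\co{u_2}G\lnot\xi$. No game structure satisfies this
formula under the semantics of \cite{AHK02}, where the strategies of two
disjoint coalitions always have a common outcome, and a fair one in the
presence of weak fairness constraints. Thus no translation of all nets into
game structures preserves all formulas.
\end{example}

\begin{example}
Let $u$ be the only user. Take an arena in which the environment alternates
between two states $o_0$ and $o_1$ with empty label. From $o_\pi$ the user
can move to a state labelled $r_\pi$, where the environment loops. Put
$r=r_0\lor r_1$ and
$\xi=\co uG\lnot r\land\lnot\co uFr_0\land\lnot\co uFr_1$. The game
structure satisfies
\[
\xi\land\co uU(\xi,\;r\land\lnot\co uG\,\false).
\]
No net does. Indeed, $\xi$ implies $\lnot r$, and it implies that every
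strategy has a consistent play. So there would be a step from a marking $m$
satisfying $\xi$ to a marking $m+t$ satisfying
$r_\pi\land\lnot\co uG\,\false$, for some $\pi$. If $t$ is uncontrollable,
$\co uG\lnot r$ fails at $m$. Otherwise $u$ can offer $t$ alone until it
fires, by Lemma~\ref{l:persist}, and $\co uFr_\pi$ holds at $m$. Thus the
translation of \cite{ABP21} cannot be reversed on all structures, even for
formulas about the coalition of all users.
\end{example}

\section{Reduction of periodic tilings to ATL on nets}\label{s:red}
In this section $A=\{u_1,u_2\}$, and $\oi=3-i$ for $i\in\{1,2\}$.

\subsection{Domino systems and tracks}
A \emph{domino system} $D=(\Delta,H,V)$ has a finite non-empty set $\Delta$
of tiles and relations $H,V\subseteq\Delta^2$. A \emph{tiling of period $n$}
is a map $\tau:\ZZ_n\times\ZZ_n\to\Delta$ such that, for all $k$ and $j$,
\[
(\tau(k,j),\tau(k+1,j))\in H,\qquad(\tau(k,j),\tau(k,j+1))\in V.
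\]
Gurevich and Koryakov \cite{GK72} proved that it is undecidable whether a
domino system has a tiling of some period.

Let $\Lambda_0=\{\circ,*\}$ consist of two new symbols, and let
$\Lambda_1=\Delta$. The elements of $\Lambda_\pi$ are the \emph{letters of
phase $\pi$}. A \emph{track} of length $2n$ is a map $x$ on $\ZZ_{2n}$ with
$x(k)\in\Lambda_{k\bmod 2}$. Its odd positions will carry a row of a tiling,
and the position of $*$ will give the number of that row.

Pairs of tracks are checked by a finite graph $(Z,R)$. The elements of $Z$,
called \emph{pair states}, are the tuples $(\kappa,a^-,a,b)$ with
$\kappa\in\{\mathsf{eq},\mathsf{up},\mathsf{free}\}$, $a,b\in\Lambda_\pi$
and $a^-\in\Lambda_{1-\pi}$, for some $\pi\in\{0,1\}$. Such a state has
\emph{phase} $\pi$ and \emph{letters} $(a,b)$. The relation $R$ joins it to
the pair state $(\kappa,a,a',b')$ whenever the following hold:
\begin{description}
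\item[(R1)] if $a'=b'=*$, then $\kappa=\mathsf{eq}$;
\item[(R2)] if $a^-=b'=*$, then $\kappa=\mathsf{up}$;
\item[(R3)] if $a'\in\Delta$ and $\kappa=\mathsf{eq}$, then $a'=b'$ and
$(a^-,a')\in H$;
\item[(R4)] if $a'\in\Delta$ and $\kappa=\mathsf{up}$, then $(a',b')\in V$.
\end{description}
A pair $(x,y)$ of tracks is \emph{matched} if there is a map
$z_{xy}:\ZZ_{2n}\to Z$ such that $z_{xy}(k)$ has letters $(x(k),y(k))$ and
$z_{xy}(k)\mathrel Rz_{xy}(k+1)$, for all $k$. Equivalently, one value of
$\kappa$ satisfies (R1)--(R4) for all triples
$(a^-,a',b')=(x(k-2),x(k),y(k))$.

\begin{lemma}\label{l:tracks}
\begin{enumerate}
\item Let $x_j,y_j$, for $j\in\ZZ_n$, be tracks of length $2n$ with
$x_j(2j)=y_j(2j)=*$. If all pairs $(x_j,y_l)$ are matched, then $D$ has a
tiling of period $n$.
\item If $D$ has a tiling of period $n\geq2$, there is a set $\Tr$ of tracks
of length $2n$ such that all pairs in $\Tr^2$ are matched, and
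$\{x(k):x\in\Tr\}=\Lambda_{k\bmod2}$ for all $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Put $\tau(k,j)=x_j(2k+1)$. By (R1), the pair $(x_j,y_j)$ has
$\kappa=\mathsf{eq}$. By (R3), the two tracks agree at odd positions and
$\tau$ respects $H$. By (R2) at position $2j+2$, the pair $(x_j,y_{j+1})$
has $\kappa=\mathsf{up}$. By (R4), $\tau$ respects $V$.

2. For $j\in\ZZ_n$, let $x_j$ carry $\tau(k,j)$ at position $2k+1$, the
letter $*$ at position $2j$, and $\circ$ elsewhere. For each tile, add a
track that alternates between $\circ$ and that tile. Every letter now occurs
at every position of its phase. Use $\mathsf{eq}$ for the pairs
$(x_j,x_j)$, $\mathsf{up}$ for the pairs $(x_j,x_{j+1})$, and
$\mathsf{free}$ for all others. The first two kinds are distinct because
$n\geq2$.
\qed\end{proof}

\subsection{Construction of an arena and a formula from a domino system}
In the arena $\Ar_D$, each user moves at most once, and every move of the
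environment changes the phase. Every state $s$ has a phase $\pi$ and a set
$W(s)\subseteq\{1,2\}$ of users who have not moved yet. There are four kinds
of states.
\begin{itemize}
\item The \emph{idle} states $o_0,o_1$ have $W=\{1,2\}$, and $o_\pi$ has
phase $\pi$. The initial state is $o_0$.
\item A \emph{single} state $(i,a)$ consists of $i\in\{1,2\}$ and a letter
$a$. It has the phase of $a$, and $W=\{\oi\}$.
\item The \emph{double} states have $W=\emptyset$. They are the pair states,
and one \emph{escape} state $s^\bot$ for each single state $s$, with the
phase of $s$. A pair state with letters $(a,b)$ is \emph{above} $(1,a)$ and
$(2,b)$. The state $s^\bot$ is above $s$ only.
\item A \emph{final} state $\langle s,\pi,W\rangle$, with $s$ single or
double and $W\subseteq W(s)$, has phase $\pi$ and set $W$.
\end{itemize}
The set $\Pi$ consists of $p_0,p_1,w_1,w_2$, and of $r_s$ for each single or
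double $s$. A state is labelled by $p_\pi$ for its phase, and by $w_i$ for
each $i$ in its set $W$. A final state $\langle s,\pi,W\rangle$ is also
labelled by $r_s$.

The edges of $u_i$ preserve the phase. They are:
\begin{description}
\item[(U1)] $o_\pi\to(i,a)$, for $a\in\Lambda_\pi$;
\item[(U2)] $(\oi,a)\to d$, for each double state $d$ above $(\oi,a)$;
\item[(U3)] $\langle s,\pi,\{i\}\rangle\to\langle s,\pi,\emptyset\rangle$.
\end{description}
The edges of the environment lead from phase $\pi$ to phase $1-\pi$. Subject
to this, they are:
\begin{description}
\item[(E1)] $o_\pi\to o_{1-\pi}$, all edges $(i,a)\to(i,a')$, and
$\langle s,\pi,W\rangle\to\langle s,1-\pi,W\rangle$;
\item[(E2)] $d\to d'$ for double states, if $d\mathrel Rd'$ or at least one
of them is an escape state;
\item[(E3)] $s\to\langle s',1-\pi,W(s)\rangle$ for $s$ single or double, if
$s'=s$ or $s$ is above $s'$. We say that this edge \emph{reports} $s'$.
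\end{description}
Note that every edge changes the label.

Reports allow formulas to identify states. Let $\beta_s$ be the conjunction
of literals over $\Pi$ that describes the label of $s$. For idle and final
$s$, put $\chi_s=\beta_s$. For single or double $s$ of phase $\pi$, put
\[
\rep_s=\lnot\co\emptyset U(p_\pi,\lnot p_\pi\land\lnot r_s),
\qquad
\chi_s=\beta_s\land\rep_s\land\bigwedge_{s'}\lnot\rep_{s'},
\]
where $s'$ ranges over the other states with the same label as $s$. The
formulas $\chi_s$ exclude one another by propositional reasoning alone. Let
$\idle=\chi_{o_0}\lor\chi_{o_1}$, and define
\begin{align*}
\psi_1&=\bigwedge_s\Big(\chi_s\to
  \co\emptyset U\big(\chi_s,\textstyle\bigvee_{s\to s'}\chi_{s'}\big)\Big),\\
\psi_2&=\idle\to\big(\co{u_1}Gw_1\land\co{u_2}Gw_2\big),\\
\psi_3&=\idle\to\bigwedge_{i=1,2}
  \co{u_i}U\big(\idle,\lnot\idle\land\lnot\chi_{(i,\circ)}\big),\\
\psi_4&=\bigwedge_{\pi=0,1}\Big(\chi_{o_\pi}\to
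  \lnot\co AU\big(\chi_{o_\pi},p_\pi\land\lnot\idle\big)\Big),\\
\psi_5&=\lnot\co AG\,\false,\\
\psi_D&=\chi_{o_0}\land\co\emptyset G(\psi_1\land\dots\land\psi_5).
\end{align*}
Path quantifiers are nested to depth three in $\psi_D$.

\begin{lemma}\label{l:holds}
For every $D$, the structure $G(\Ar_D)$ satisfies $\psi_D$.
\end{lemma}
\begin{proof}
We first check that $\chi_s$ holds exactly at $s$. Idle and final states are
determined by their labels. Let $s$ and $s'$ be single or double states with
the same label. Then $\rep_s$ holds at $s'$ iff $s$ can be reported from
$s'$, possibly after a move of a user. A double state has no user edges, and
the only double state that it reports is itself. From $(i,a)$, or from a
state above it, the only state of the form $(i,a')$ that can be reported is
$(i,a)$. So $\rep_s$ holds at $s'$ iff $s'=s$.

Now $\psi_1$ holds because the environment is eventually scheduled. A user
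achieves his part of $\psi_2$ by passing forever. For $\psi_3$, user $u_i$
chooses $(i,*)$ at $o_0$ and any edge at $o_1$. Either he is scheduled in an
idle state, or the other user leaves the idle states first. The formula
$\psi_4$ holds because the environment may be scheduled first, and $\psi_5$
holds because fair computations exist.
\qed\end{proof}

\subsection{From a net to a tiling}
Let $\Sigma$ be any net that satisfies $\psi_D$. Then
$\psi_1,\dots,\psi_5$ hold at all its reachable markings.

We may assume that quantifiers range over non-blocking strategies. Indeed,
suppose that they range over all strategies. At a reachable marking that
enables some transition but no uncontrollable one, the empty strategies
would have no consistent play, against $\psi_5$. So there is no such
marking, and every set of strategies is non-blocking.

Say that a marking has \emph{type} $s$ if it satisfies $\chi_s$.

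\begin{lemma}\label{l:types}
Every reachable marking has exactly one type. Every step either preserves
the type or follows an edge of $\Ar_D$. No play keeps the same type
throughout; in particular, no deadlock is reachable.
\end{lemma}
\begin{proof}
The initial marking has type $o_0$, and types exclude one another. A step
from a reachable marking of type $s$ extends to a play, by
Lemma~\ref{l:extend}. By $\psi_1$, the new marking has type $s$ or the type
of a successor of $s$. The first two claims follow by induction. The last
one follows from $\psi_1$, since $\Ar_D$ has no loops.
\qed\end{proof}

Let $I$ be the set of reachable markings of idle type. An \emph{idle step}
is a step within $I$. An \emph{$i$-exit} is a transition that consumes $w_i$
and is adjacent to no other place in $\Pi$. By Lemma~\ref{l:types}, a step
from $m\in I$ leaves $I$ iff it fires an exit. An $i$-exit then leads to a
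type $(i,a)$, where $a$ has the phase of $m$.

\begin{lemma}\label{l:exits}
Suppose that an $i$-exit $t$ is enabled at $m\in I$. Then $t$ belongs to
$u_i$, and $m$ also enables an uncontrollable transition.
\end{lemma}
\begin{proof}
If $t$ did not belong to $u_i$, firing it would obey every strategy of
$u_i$. By Lemma~\ref{l:extend}, this contradicts $\psi_2$.

Suppose that $m$ enables no uncontrollable transition. Let the users offer
only $t$ at $m$, and all their enabled transitions at other markings. These
strategies are non-blocking and memoryless. Every consistent play from $m$
starts with $t$, against $\psi_4$.
\qed\end{proof}

Consequently, every uncontrollable step from $I$ is idle. Say that $u_i$ is
\emph{ready} at $m\in I$ if $m$ enables an $i$-exit that leads to a type
other than $(i,\circ)$. The formula $\psi_3$ allows $u_i$ to make many idle
steps before he becomes ready, and to lose readiness again. The next lemma
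finds a region where he is ready all the time. A \emph{bottom component} of
a finite graph is a strongly connected component that no edge leaves.

\begin{lemma}\label{l:ready}
Let $L$ be a set of locations with $\env\in L$ and $u_i\notin L$. Let
$J\subseteq I$ be non-empty and closed under the idle steps of
$L\cup\{u_i\}$. Suppose that, whenever $m\in J$ has no idle step of $L$, all
transitions enabled at $m$ belong to $u_i$. Then the graph of the idle steps
of $L$ on $J$ has a bottom component throughout which $u_i$ is ready.
\end{lemma}
\begin{proof}
Suppose that every bottom component contains a marking where $u_i$ is not
ready. Take a cut with marking in $J$, and a strategy $f$ of $u_i$ that
witnesses his conjunct of $\psi_3$ there. We build a firing sequence from
this cut that obeys $f$ and stays in $J$. Each round has three parts.
\begin{enumerate}
\item Follow idle steps of $L$ into a bottom component $K$.
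\item Walk inside $K$, using every step of $L$ in $K$ at least once, and
stop at a marking where $u_i$ is not ready.
\item If $f$ offers something at the current cut, fire one offered
transition.
\end{enumerate}
The step in part 3 is idle. Otherwise it fires an $i$-exit, by
Lemma~\ref{l:exits}. As $u_i$ is not ready, this exit leads to type
$(i,\circ)$. By Lemma~\ref{l:extend}, the sequence then extends to a
consistent play that violates the goal of $f$. So we stay in $J$.

Every round fires something. This is clear if $K$ has an edge. Otherwise $K$
is a single marking with no idle step of $L$. It is not a deadlock, and it
enables only transitions of $u_i$, so the non-blocking strategy $f$ offers
one.

The resulting infinite sequence is a play. Suppose that an uncontrollable
event stayed enabled from some point on. In any later round, its transition
would label an edge of $K$. Part 2 fires this transition, and hence this
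event, a contradiction.

The play is consistent with $f$, since in every round $u_i$ moves or offers
nothing. It never leaves $I$, which contradicts the choice of $f$.
\qed\end{proof}

\begin{lemma}\label{l:cycle}
There is a simple cycle of uncontrollable steps in $I$ that visits both
phases, and along which both users are always ready.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{l:ready} with $J=I$, $i=1$ and $L=\{\env,u_2\}$. Its
hypothesis holds. Indeed, a marking of $I$ with no idle step of $L$ enables
no uncontrollable transition. By Lemma~\ref{l:exits} it enables no exit, and
hence no transition of $u_2$. We obtain a set $K_1$, closed under the idle
steps of $\env$ and $u_2$, throughout which $u_1$ is ready.

By Lemma~\ref{l:exits}, every marking in $K_1$ enables an uncontrollable
transition. So Lemma~\ref{l:ready} applies again, with $J=K_1$, $i=2$ and
$L=\{\env\}$. It gives a set $K_2\subseteq K_1$ throughout which both users
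are ready. This set is closed and strongly connected under uncontrollable
steps, and it contains at least one such step.

Repeating a closed walk through all uncontrollable steps of $K_2$ gives a
play, as in the previous proof. By Lemma~\ref{l:types}, $K_2$ therefore
contains both phases. Take an uncontrollable step of $K_2$ that changes the
phase, and complete it to a cycle by a shortest path back.
\qed\end{proof}

\begin{proposition}\label{p:sound}
If a net with $N$ reachable markings satisfies $\psi_D$, then $D$ has a
tiling of period at most $N/2$.
\end{proposition}
\begin{proof}
Take the cycle $C$ of Lemma~\ref{l:cycle}. Divide it into maximal blocks
$B_0,\dots,B_{2n-1}$ of consecutive markings with the same phase, where
$B_0$ has phase $0$. Then $2\leq2n\leq N$.

For $i\in\{1,2\}$ and $j\in\ZZ_n$, choose an $i$-exit $t_{i,j}$ that
witnesses readiness at some marking of $B_{2j}$. From that marking it leads
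to type $(i,*)$. By Lemma~\ref{l:persist}, it is enabled at every marking of
$C$.

Fix $t=t_{1,j}$ and $t'=t_{2,l}$. By Lemma~\ref{l:persist} again, the
transitions of $C$ also drive three other cycles, formed by the markings
\[
m+t,\qquad m+t',\qquad m+t+t'\qquad(m\in C).
\]
Let $m+t$ have type $(1,a)$, and let $m+t'$ have type $(2,b)$. The marking
$m+t+t'$ arises from either of them by a step that removes the remaining
$w_i$. By Lemma~\ref{l:types} and (U2), its type is above both $(1,a)$ and
$(2,b)$. An escape state is above only one state. So this type is a pair
state with letters $(a,b)$.

A step inside a block changes no place in $\Pi$. Since every edge of $\Ar_D$
changes the label, the step preserves the type on each of the three cycles.
Thus the letters $a$, read block by block, form a track $x_j$ that depends
only on $t_{1,j}$. Likewise, the letters $b$ form a track $y_l$ that depends
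only on $t_{2,l}$.

A step between blocks changes the phase. On the third cycle it therefore
follows an edge between two pair states, and such an edge belongs to $R$.
Hence $(x_j,y_l)$ is matched, for all $j$ and $l$. Since
$x_j(2j)=y_j(2j)=*$, Lemma~\ref{l:tracks} gives a tiling of period $n$.
\qed\end{proof}

\subsection{From a tiling to a net}
Suppose that $D$ has a tiling of period $n$. Doubling the period if
necessary, assume $n\geq2$. Take $\Tr$ from Lemma~\ref{l:tracks}, and fix a
map $z_{xy}$ for each pair of its tracks. We build a net $\Sigma_D$ in which
the environment runs a clock modulo $2n$, and each user may send it one
message. Once the environment reads a message, it drops the clock and follows
the arena.

User $u_i$ owns the places $w_i$ and $q_i$, where $q_i$ signals that the
other user has moved. The environment owns the rest of $\Pi$, and also:
\begin{itemize}
\item a \emph{message} place $[i,v]$ for each $i\in\{1,2\}$ and
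$v\in\Tr\cup Z$;
\item a \emph{control} place for each clock value $k\in\ZZ_{2n}$, and one
for each non-idle state of $\Ar_D$.
\end{itemize}
The initial marking consists of the clock value $0$ and of $p_0,w_1,w_2$.
The transitions of $u_i$, given by their pre-sets and post-sets, are
\[
\{w_i\}\to\{[i,x],q_\oi\}\quad(x\in\Tr),\qquad
\{w_i,q_i\}\to\{[i,z]\}\quad(z\in Z).
\]

For a single state $s$ and $v\in\Tr\cup Z$, let $g(s,v)=v$ if $v$ is a pair
state above $s$, and $g(s,v)=s^\bot$ otherwise. Then $g(s,v)$ is always
above $s$. A pair state is only above states of its own phase, so (E2) gives
\begin{equation}\label{e:g}
g(s,v)\to g(s',v)\text{ is an $\env$-edge if $s,s'$ have opposite phases.}
\end{equation}
A control place $c$ and a set $M$ of unread messages represent an arena
state $h(c,M)$. It is defined in the following cases only, where
$x,y\in\Tr$, $z\in Z$ and $v\in\Tr\cup Z$.
\[
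\begin{array}{l@{\qquad}l@{\qquad}l}
c&M&h(c,M)\\\hline
k&\emptyset&o_{k\bmod2}\\
k&\{[i,x]\}&(i,x(k))\\
k&\{[1,x],[2,y]\}&z_{xy}(k)\\
k&\{[i,x],[\oi,z]\}&g((i,x(k)),z)\\
\text{non-idle }s&\emptyset&s\\
(i,a)&\{[\oi,v]\}&g((i,a),v)\\
\langle s,\pi,\{i\}\rangle&\{[i,v]\}&\langle s,\pi,\emptyset\rangle
\end{array}
\]
For each such $(c,M)$ and each $\env$-edge $h(c,M)\to s'$, from phase $\pi$,
there is an uncontrollable transition
\[
\{c,p_\pi\}\cup M\to\{c',p_{1-\pi}\}.
\]
Here $c'=k+1$ if $(c,M)=(k,\emptyset)$, and $c'=s'$ otherwise. If the edge
reports a state $s$, the transition also marks $r_s$. We say that the
transition \emph{reads} $M$.

\begin{proposition}\label{p:complete}
$\Sigma_D$ is a distributed net system equivalent to $G(\Ar_D)$. Its
environment can always move, and each user moves at most once.
\end{proposition}
\begin{proof}
Every transition takes its inputs from its own location. Every transition of
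$u_i$ consumes $w_i$, which is never marked again.

Call a marking $m$ \emph{regular} if it consists of one control place $c$, a
set $M$ of messages with $h(c,M)$ defined, the label of $h(c,M)$, and
possibly $q_1$ and $q_2$, subject to the following condition: $q_i\in m$
implies $w_\oi\notin m$, and the converse holds if $w_i\in m$. Put
$h(m)=h(c,M)$. The initial marking is regular, with image $o_0$.

There is no contact at a regular marking. If $w_i$ is marked, then $q_\oi$
and the messages of $u_i$ are unmarked. An uncontrollable transition marks a
control place and a phase place of the opposite phase. It marks some $r_s$
only if $c$ is not final, and then no such place is marked.

We now go through the steps from a regular $m$, and check condition 2 of
Proposition~\ref{p:transfer}. In each case the table shows that the new
marking is regular.

\emph{Steps of $u_i$.} There are none unless $w_i\in m$, which leaves three
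cases.
\begin{itemize}
\item $h(m)$ is idle. Then $(c,M)=(k,\emptyset)$, and exactly the
transitions for $x\in\Tr$ are enabled. They lead to the states $(i,x(k))$.
By Lemma~\ref{l:tracks}, these are all the targets in (U1).
\item $h(m)=s$ is single. All transitions of $u_i$ are enabled, and they all
lead to states above $s$. The one for $z\in Z$ leads to $g(s,z)$. This gives
every pair state above $s$, and it gives $s^\bot$ when $z$ has the opposite
phase. These are all the targets in (U2).
\item $h(m)$ is final. All transitions of $u_i$ are enabled, and they follow
(U3).
\end{itemize}

\emph{Uncontrollable steps.} The transitions that consume $c$ and read all
of $M$ realize exactly the $\env$-edges from $h(m)$. It remains to see that
an enabled transition reading a proper subset $M'$ of $M$ also follows an
$\env$-edge. The state $h(c,M')$ cannot be double, so there are three cases.
\begin{itemize}
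\item $h(c,M')$ is idle. The clock advances, and $h(k,M)$ becomes
$h(k+1,M)$. In rows two, three and four of the table, this is an edge by
(E1), by the choice of $z_{xy}$, and by \eqref{e:g}, respectively.
\item $h(c,M')=s=(i,a)$ is single. One message $[\oi,v]$ stays unread, and
$h(m)$ is above $s$. If the transition reports $s$, the new state is
$\langle s,1-\pi,\emptyset\rangle$, as (E3) allows. Otherwise the new state
is $g((i,a'),v)$, with $a'$ of the opposite phase. If $v\in\Tr$, this is an
escape state, and (E2) applies. If $v\in Z$, then $h(m)=g(s,v)$, and
\eqref{e:g} applies.
\item $h(c,M')$ is final. Only the phase changes, as in (E1).
\end{itemize}
So all reachable markings are regular, the net is contact-free, and
conditions 1 and 2 of Proposition~\ref{p:transfer} hold. Condition 3 holds
because every enabled uncontrollable transition consumes $c$.
\qed\end{proof}

\subsection{Relation between the two logics}\label{s:main}
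\begin{theorem}\label{t:main}
From a domino system $D$ one can compute an arena $\Ar_D$ with two users,
and a next-free formula $\psi_D$ true in $G(\Ar_D)$, such that the following
are equivalent:
\begin{enumerate}
\item $D$ has a periodic tiling;
\item some distributed net system with two users is equivalent to
$G(\Ar_D)$;
\item some distributed net system with two users satisfies $\psi_D$.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{p:complete} gives $1\Rightarrow2$, Lemma~\ref{l:holds}
gives $2\Rightarrow3$, and Proposition~\ref{p:sound} gives $3\Rightarrow1$.
\qed\end{proof}

\begin{corollary}\label{c:main}
Consider distributed net systems with two users, and next-free ATL with
quantifiers over all sets of users.
\begin{enumerate}
\item Satisfiability is undecidable. This holds even for formulas of
quantifier depth three that are given together with a game structure
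satisfying them.
\item The formulas valid on all nets are not recursively enumerable.
\item It is undecidable, given an arena $\Ar$, whether some net is
equivalent to $G(\Ar)$.
\item No computable function of $\Ar$ bounds the number of places of a
smallest net equivalent to $G(\Ar)$, when there is one. Likewise, no
computable function of a satisfiable formula bounds the number of places of
its smallest model.
\end{enumerate}
\end{corollary}
\begin{proof}
Items 1 and 3 follow from Theorem~\ref{t:main} and \cite{GK72}. The domino
systems with a periodic tiling are recursively enumerable and undecidable,
so those without one are not recursively enumerable. The latter are the
systems for which $\lnot\psi_D$ is valid, which gives item 2.

For item 4, suppose that such a function exists, and let $b$ be its value on
$\Ar_D$ or on $\psi_D$. If $D$ has a periodic tiling, some net with at most
$2^b$ markings satisfies $\psi_D$. By Proposition~\ref{p:sound}, $D$ then
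has a tiling of period at most $2^b$. A finite search would decide the
periodic tiling problem.
\qed\end{proof}

Together with Proposition~\ref{p:arena}, this shows that no computable
translation of formulas reduces satisfiability on nets to satisfiability on
the structures $G(\Ar)$.

\section{Related works and conclusions}\label{s:last}
The game and its logic are those of \cite{ABP21}. Later work on the same
game considers partial observation \cite{ABP22}, and the implementation of a
strategy by additional places \cite{ABPS22}. In these papers the net is
given. On concurrent game structures without fairness, ATL is completely
axiomatized in \cite{GD06}, and its satisfiability problem is
\textsc{ExpTime}-complete \cite{GD06,WLWW06}. The ranks in
Proposition~\ref{p:arena} are an instance of the standard argument for weak
fairness \cite{LPS81}.

The closest undecidability results that we know are those of Lodaya, Parikh,
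Ramanujam and Thiagarajan \cite{LPRT95}, for a logic of distributed
transition systems and elementary nets, and of Penczek \cite{Pen92}, for
trace systems. They also derive grids from commuting actions. Their logics
have one-step modalities, and the commutation is either asserted by a
modality or built into the models. Products of modal logics can be
undecidable without a next operator \cite{GKWZ05}, but there the grid is part
of the semantics. Here a formula can refer neither to a single step nor to
concurrency. Lemmas~\ref{l:ready} and~\ref{l:cycle} obtain both from the
fairness granted to the users.

Asking two parties for equal or consecutive rows, as in
Lemma~\ref{l:tracks}, is an idea from distributed synthesis \cite{PR90}.
Undecidability there, and in asynchronous synthesis \cite{SF06}, comes from
incomplete information. Our users see the whole state.

Distributing a given behaviour is studied by means of regions in
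\cite{BCD02}, and for products of transition systems in \cite{CMT99}. Van
Glabbeek, Goltz and Schicke-Uffmann \cite{GGS13} allow invisible transitions,
as we do, and characterize the unlabelled structural conflict nets that have
a distributed implementation. Corollary~\ref{c:main} excludes a decidable
characterization when the specification is a game structure and the
next-free abilities of all coalitions must be preserved.

\medskip
Some limits of the result should be stated. In Sect.~3 of \cite{ABP21}, a
winning set of strategies must also have at least one consistent play. The
semantics of formulas in Sect.~4 of that paper, which we follow, omits this
requirement, and we have not treated that third convention on arbitrary nets.
All three conventions agree on nets whose environment can always move, and
Theorem~\ref{t:main} and Corollary~\ref{c:main} hold for that class too, by
Proposition~\ref{p:complete}.

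The proof of Lemma~\ref{l:cycle} needs one user to stay ready whatever idle
steps the other makes. This is why it uses two users and quantifiers over
single users. We do not know whether next-free satisfiability is decidable
for one user, or for formulas in which every quantifier names all the users.

\end{document}
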